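# Minimax rates for a homogeneous treatment effect with discrete adjustment and marginal moment bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of weakening the variance condition in average treatment effect estimation with $n$ observations and $d$ adjustment cells. The model has unconfounded treatment, fixed overlap, conditional means bounded on a known scale $M$, and a mean effect common to all cells. When the noise variance is at most $M^2$ in every arm and cell, the minimax mean-squared error is known to have order $M^2\min\{1,\,1/n+d/n^2\}$. We show that when the variance is at most $M^2$ only on average over the population, the order is

$$M^2\min\Big\{1,\ \frac1n+\frac{d^2}{n^3}\Big\}.$$

The threshold for consistency therefore falls from $d=o(n^2)$ to $d=o(n^{3/2})$. If the noise is also Gaussian, with unknown variances that may differ across arms and cells, the order is

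$$M^2\min\Big\{1,\ \frac1n+\frac{d}{n^2}\Big(\frac dn\Big)^{1/7}\Big\},$$

and the threshold is $d=o(n^{15/8})$. Symmetric unimodal noise has the same rate as Gaussian noise. The upper and lower bounds match up to constants for all $n$ and $d$. They extend to marginal moments of every order $q\ge2$ and, without shape restrictions, to every convex marginal moment condition on the squared noise. None of these conditions retains the cellwise rate.

## 1 Introduction

Effect homogeneity greatly increases the number of cells for which one can adjust. With unrestricted effects, consistent estimation requires $d=o(n\log n)$. With a common effect, it is enough that a growing number of cells contain both a treated and a control observation, and this allows $d=o(n^2)$ [Zeng et al., 2024].

CausalSmith [2026] extends this conclusion to real outcomes as one endpoint of a radius-indexed minimax bracket. Its noise condition is cellwise:

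$$\operatorname{Var}(Y\mid A=a,X=k)\le M^2\quad\text{for every supported }(a,k).\tag{1}$$

When $d$ is much larger than $n$, condition (1) restricts many cells that the sample never visits. It is natural to ask whether a marginal condition would suffice, such as

$$E\operatorname{Var}(Y\mid A,X)\le M^2.\tag{2}$$

For fixed $d$, both conditions give the rate $1/n$.

This paper shows that (2) does not suffice and finds the rate that replaces the cellwise one. Put

$$\Lambda=\max\{1,d/n\},\qquad m=n/\Lambda .$$

Here $m$ is the worst-case order of the number of treated–control pairs sharing a cell. Under fixed overlap, bounded means and a common effect, the risk under (1) is of order $M^2/m$ until it saturates at $M^2$. Under (2), the term $M^2/m$ is multiplied by $\Lambda$. Under (2) with Gaussian or symmetric unimodal noise, it is multiplied by $\Lambda^{1/7}$. At $d=n^{3/2}$ and $M=1$, these three models have risks of order $n^{-1/2}$, $1$ and $n^{-3/7}$.

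Pairs occur in proportion to squared cell masses, while (2) weights cells by their masses. A vanishing fraction of the population can therefore supply a constant share of the pairs and carry very large variance. One might hope to recognize those pairs from their outcomes and discard them. The lower bounds show that no use of the full sample avoids the loss.

**Theorem map.** Theorem 1 bounds the risks of two estimators built from within-cell pairs. Theorem 2 gives the lower bound for unrestricted noise shapes. Theorem 3 gives the Gaussian lower bound. Theorem 4 combines them into sharp rates under a common effect. Corollary 1 gives the sharp rate for unrestricted noise shapes at every heterogeneity radius, provided $d\ge n\log(en)$.

## 2 Related work

The closest results are those of Zeng et al. [2024] and CausalSmith [2026]. The former introduce the collision estimator for this problem and obtain the homogeneous rate $1/n+d/n^2$ for binary outcomes. They also note that cellwise second-moment bounds suffice for their rates. The latter proves upper and lower bounds under (1) for every heterogeneity radius. For unrestricted effects and binary outcomes, Tan and Syrgkanis [2026] report an estimator attaining the lower bound of Zeng et al. All of this work controls the noise in every cell. We know of no earlier sharp rate for this experiment under a marginal bound.

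A second literature estimates a common mean from observations with unknown, unequal variances. It goes back to Neyman and Scott [1948] and includes Chierichetti et al. [2014], Liang and Yuan [2020], Pensia et al. [2022], Devroye et al. [2023] and Han et al. [2026]. Suppose that $m$ of $N$ Gaussian observations have variance at most one, with $N^{1/4}\le m\le N$. Compton and Valiant [2024] attain error $(N/m^4)^{1/6}$ up to logarithms, matching the lower bound of Liang and Yuan. With $N=n$, this corresponds to squared error $\Lambda^{1/3}/m$.

We take two ideas from that literature. One is to hide precise observations under imprecise ones. The other is to balance a local location statistic against a median-like one. The moment bound makes a third, linear statistic useful, which improves the exponent from $1/3$ to $1/7$. Our lower bounds must also cover observations that are alone in their cells, same-arm pairs and larger groups.

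Several other devices are borrowed. Correlating propensities with baseline means to hide an effect from single observations follows Robins et al. [2009], Zeng et al. [2024] and CausalSmith [2026]. Poisson sampling with independently drawn cells follows large-alphabet lower bounds such as Wu and Yang [2016]. Clipped scores go back to Huber [1964], and contaminating each hypothesis with the other is a standard argument in robust statistics.

## 3 Setup and assumptions

We observe $n$ independent copies of $(X,A,Y)\in\{1,\dots,d\}\times\{0,1\}\times\mathbb R$. Write

$$p_k=P(X=k),\qquad \mu_{ak}=E(Y\mid A=a,X=k),\qquad \xi=Y-\mu_{AX},$$

$$\tau_k=\mu_{1k}-\mu_{0k},\qquad \tau=\sum_kp_k\tau_k .$$

Cell masses are arbitrary and unknown. Conditions on cells apply only when $p_k>0$. Fix $0<\epsilon<1/2$, $M>0$ and $0\le\sigma\le2$.

**Assumption 1 (Identification).** $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid X$.

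**Assumption 2 (Fixed overlap).** $\epsilon\le P(A=1\mid X=k)\le1-\epsilon$.

**Assumption 3 (Bounded means).** $|\mu_{ak}|\le M/2$.

**Assumption 4 (Heterogeneity radius).** $|\tau_k-\tau|\le\sigma M$.

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. Convexity gives $1\le\Phi^{-1}(x)\le x$ for $x\ge1$. For $q\ge2$, put $\Phi_q(x)=x^{q/2}$.

**Assumption 5 (Marginal moment).** $E\,\Phi(\xi^2/M^2)\le1$.

**Role of the assumptions.** Assumptions 1–4 are those of CausalSmith [2026], and Assumption 5 replaces (1). The choice $\Phi_2$ gives (2). The choice $\Phi(x)=(e^x-1)/(e-1)$ gives a marginal sub-Gaussian condition. Every observed law constructed below extends to a law satisfying Assumption 1: given $X$, draw the two potential outcomes from the arm laws, independently of $A$.

A law is *symmetric unimodal* if it is the law of $\Theta U$, where $\Theta\ge0$ and $U\sim\mathrm{Unif}[-1,1]$ are independent. This class contains the centered Gaussian laws. It is closed under independent sums by Wintner's theorem [Dharmadhikari and Joag-Dev, 1988, Chapter 1].

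**Definition 1 (Model classes).** The class $\mathcal M_\sigma(\Phi)$ consists of the laws satisfying Assumptions 1–5. The class $\mathcal U_\sigma(q)\subset\mathcal M_\sigma(\Phi_q)$ also requires $\xi$ to be symmetric unimodal given $(A,X)$. Its subclass $\mathcal G_\sigma(q)$ requires $\xi$ to be Gaussian given $(A,X)$.

**Definition 2 (Minimax risk).** For a class $\mathcal C$,

$$\mathsf R_n(\mathcal C)=\inf_{\widehat\tau}\ \sup_{P\in\mathcal C}E_P(\widehat\tau-\tau(P))^2 .$$

Since $|\tau|\le M$, clipping to $[-M,M]$ never increases risk. Rescaling outcomes shows that each minimax risk is $M^2$ times its value at $M=1$. Constants $c,C>0$ depend only on $\epsilon$, and also on $q$ in statements about $\mathcal U$ or $\mathcal G$. They do not otherwise depend on $\Phi$.

## 4 Estimators and upper bounds

Both estimators use disjoint within-cell pairs. We describe them for $M=1$. For other scales, divide the outcomes by $M$ and multiply the estimate by $M$.

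**Algorithm 1 (Paired mean $\widehat\tau_1$).**

1. Let $N_{ak}$ count the observations in arm $a$ of cell $k$. In each cell, form $\min(N_{0k},N_{1k})$ disjoint treated–control pairs in order of observation.
2. Let $D_1,\dots,D_R$ be the treated-minus-control outcome differences.
3. Return their mean, clipped to $[-1,1]$. Return zero if $R=0$.

Under symmetric unimodality, a nonlinear score can use precise pairs without identifying them.

**Algorithm 2 (Three-scale score estimator $\widehat\tau_2$).**

1. Put $K=2+\sqrt{12/\epsilon}$ and $\kappa=\Lambda^{-1/(2q+3)}$.
2. Define
$$\psi_0(x)=\operatorname{sgn}(x)\min\{|x|,(2K-|x|)_+\},\qquad \psi_1(x)=\operatorname{sgn}(x)\min\{|x|,2K+4\},$$
$$\psi(x)=\psi_0(x)+\kappa\psi_1(x)+\kappa^3x .$$
3. With $S(\theta)=\sum_{i=1}^R\psi(\theta-D_i)$, return the largest $\theta\in[-1,1]$ for which $S(\theta)\le0$. Return $-1$ if there is none.

The three terms protect one another. If many contrasts near the center make $\psi_0$ noisy, they strengthen the signal in $\psi_1$. If many contrasts overall make $\psi_1$ noisy, they strengthen the linear term. The moment bound controls the noise in the linear term.

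**Theorem 1 (Upper bounds).** For all $n,d\ge1$ and $0\le\sigma\le2$,

$$\sup_{P\in\mathcal M_\sigma(\Phi)}E(\widehat\tau_1-\tau)^2\le CM^2\min\Big\{1,\ \sigma^2+\frac{\Phi^{-1}(\Lambda)}m\Big\}.$$

For every $q\ge2$,

$$\sup_{P\in\mathcal U_\sigma(q)}E(\widehat\tau_2-\tau)^2\le CM^2\min\Big\{1,\ \sigma^2+\frac{\Lambda^{1/(2q+3)}}m\Big\}.$$

Neither estimator uses $\sigma$, and the first does not use $\Phi$. The proof is in Appendix B.

## 5 Lower bounds and cell mixtures

We construct two priors under which all cell effects equal $\theta=\Delta$ or all equal $\theta=-\Delta$. In this section arms are labeled by $\alpha=2a-1\in\{-1,1\}$. For nonnegative densities, not necessarily normalized, write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

A *cell design* has finitely many groups $g$. Each group has an expected number of cells $w_g>0$ and a sampling intensity $\lambda_g\in(0,1]$. For each $\theta$, it also has a random probability density $u_g^\theta$ for the arm and outcome within a cell. Write $\mathbb E$ for the average over this random density, and define

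$$f_j^\theta=\sum_gw_ge^{-\lambda_g}\frac{\lambda_g^j}{j!}\,\mathbb E\big[(u_g^\theta)^{\otimes j}\big],\qquad j\ge1.$$

This is the intensity of the data from cells with exactly $j$ observations. We abbreviate the superscripts $\pm\Delta$ to $\pm$.

**Lemma 1 (Reduction to cell intensities).** Suppose that a cell design satisfies the following for some $B\ge1$ and both values of $\theta$.

- **(Size.)** $\sum_gw_g\le d$ and $\sum_gw_g\lambda_g\ge100n$.
- **(Cell laws.)** Every $u_g^\theta$ has propensity in $[\epsilon,1-\epsilon]$, arm means in $[-B,B]$, and effect $\theta$.
- **(Moment.)** $\sum_gw_g\lambda_g\,\mathbb E\,E_{u_g^\theta}\Phi(\xi^2/B^2)\le Bn$.
- **(Closeness.)** $\sum_{j\ge1}H^2(f_j^+,f_j^-)\le1/16$.

Then $\mathsf R_n(\mathcal M_0(\Phi))\ge M^2\Delta^2/(16B^3)$. If $\Phi=\Phi_q$ and all arm laws are Gaussian, the same bound holds for $\mathcal G_0(q)$.

Both constructions below assume $d\ge10^6n$ and contain a group of light cells with

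$$w_0=d/2,\qquad \lambda_0=200n/d .$$

For smaller $d$, the parametric lower bound suffices.

### 5.1 Unrestricted noise shapes

**Construction 1 (Three groups).** Put $L=2\sqrt{\Phi^{-1}(\Lambda)}$, $\rho=1-2\epsilon$ and $\omega=w_0\lambda_0^2e^{-\lambda_0}$. Use the parameters below, with weights determined by $w_g\lambda_g^2e^{-\lambda_g}=\omega$.

| $g$ | $\lambda_g$ | $\beta_g$ | $\eta_g$ | $\eta_g'$ |
|---|---|---|---|---|
| 0 | $200n/d$ | $0$ | $1$ | $0$ |
| 1 | $1/L$ | $1/L$ | $-1$ | $2-1/L$ |
| 2 | $1$ | $1/2$ | $0$ | $2/L$ |

Each cell draws a uniform sign $s$. With $\chi_{\alpha s}=(\alpha-s/\rho)/2$ and $0<\Delta\le\rho/4$, its law on $\{-1,1\}\times\{\pm1,\pm L\}$ is

$$u_{g,s}^\theta(\alpha,y)=\frac{1+\rho s\alpha}{4}\times\begin{cases}(1-\beta_g)\,(1+\theta\chi_{\alpha s}\eta_g\,y),&|y|=1,\\[2pt] \beta_g\,(1+\theta\chi_{\alpha s}\eta_g'\,y/L),&|y|=L.\end{cases}$$

All three groups produce the same expected number of cells with two observations. Among outcomes $\pm1$, group 1 displays the opposite effect to group 0 and cancels its signal. Rare outcomes $\pm L$ restore the correct mean in group 1. Group 2 supplies enough noise to conceal that correction.

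**Theorem 2 (Marginal-moment converse).** For all $n,d\ge1$ and $0\le\sigma\le2$,

$$\mathsf R_n(\mathcal M_\sigma(\Phi))\ge cM^2\min\Big\{1,\ \frac{\Phi^{-1}(\Lambda)}m\Big\}.$$

### 5.2 Gaussian noise

The Gaussian construction must hide the effect from single observations while keeping every mean bounded. The next lemma does this by letting the variance depend on the baseline mean.

**Lemma 2 (An exact Gaussian mixture identity).** There are probability laws $\Gamma_x$, $|x|\le1/2$, for a pair $(b,t)\in[-1,1]\times[1,\infty)$, with these properties.

1. The mixture $\int N(b-x,t^2)\,d\Gamma_x(b,t)$ does not depend on $x$.
2. $e^{-3|x-x'|}\le d\Gamma_x/d\Gamma_{x'}\le e^{3|x-x'|}$.
3. $\sup_x\int t^q\,d\Gamma_x<\infty$ for every $q$.

**Construction 2 (Two Gaussian groups).** Let $0<\Delta\le1/2-\epsilon$, and put

$$W=\Lambda^{2/(2q+3)},\qquad \Gamma=\tfrac12(\Gamma_{\Delta/2}+\Gamma_{-\Delta/2}).$$

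Every cell draws $(b,t)\sim\Gamma$.

- In group 0, arm $\alpha$ has probability $\pi_\alpha^\theta=\frac12\,(d\Gamma_{-\alpha\theta/2}/d\Gamma)(b,t)$ and outcome law $N(b+\alpha\theta/2,t^2)$.
- Group 1 has $\lambda_1=1$ and $w_1=mW^{3/2}$. Its cells also draw a uniform sign $s$, and their arms are equally likely. Arm $s$ has law $N(b,t^2)$. Arm $-s$ has law $N(b-s\theta,W^2t^2)$.

**Theorem 3 (Gaussian converse).** For all $n,d\ge1$, $q\ge2$ and $0\le\sigma\le2$,

$$\mathsf R_n(\mathcal G_\sigma(q))\ge cM^2\min\Big\{1,\ \frac{\Lambda^{1/(2q+3)}}m\Big\}.$$

Lemmas 1 and 2 are proved in Appendix A. Theorems 2 and 3 are proved in Appendix C.

## 6 Main rates and matched regimes

**Theorem 4 (Sharp rates under a common effect).** For all $n,d\ge1$,

$$\mathsf R_n(\mathcal M_0(\Phi))\asymp_\epsilon M^2\min\Big\{1,\ \frac{\Phi^{-1}(\Lambda)}m\Big\}.$$

For every $q\ge2$,

$$\mathsf R_n(\mathcal G_0(q))\asymp_{\epsilon,q}\mathsf R_n(\mathcal U_0(q))\asymp_{\epsilon,q}M^2\min\Big\{1,\ \frac{\Lambda^{1/(2q+3)}}m\Big\}.$$

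Each statement remains valid at radius $\sigma$ whenever $\sigma^2$ is at most the displayed minimum.

The table lists the consequences at $\sigma=0$. In each row, the risk has order $M^2\min\{1,F/m\}$.

| Noise condition | Factor $F$ | Consistency holds exactly when |
|---|---|---|
| Cellwise variance [CausalSmith, 2026] | $1$ | $d=o(n^2)$ |
| Marginal variance | $\Lambda$ | $d=o(n^{3/2})$ |
| Marginal variance, Gaussian or symmetric unimodal | $\Lambda^{1/7}$ | $d=o(n^{15/8})$ |
| Marginal $q$th moment | $\Lambda^{2/q}$ | $d=o(n^{(2q+2)/(q+2)})$ |
| Marginal $q$th moment, Gaussian or symmetric unimodal | $\Lambda^{1/(2q+3)}$ | $d=o(n^{(4q+7)/(2q+4)})$ |
| Marginal sub-Gaussian | $\log(e\Lambda)$ | $d=o(n^2/\log n)$ |

Since $\Phi^{-1}$ is unbounded, no condition of the form in Assumption 5 retains the cellwise rate. The rates agree when $d=O(n)$. They differ by an unbounded factor whenever $d/n\to\infty$ and $d=o(n^2)$.

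**Corollary 1 (All radii for large alphabets).** If $d\ge n\log(en)$, then for every $0\le\sigma\le2$,

$$\mathsf R_n(\mathcal M_\sigma(\Phi))\asymp_\epsilon M^2\min\Big\{1,\ \sigma^2+\frac d{n^2}\,\Phi^{-1}\Big(\frac dn\Big)\Big\}.$$

## 7 Discussion and limitations

The $n^2$ threshold depends on uniform control of the noise as well as on effect homogeneity. Under a marginal variance bound alone, the paired mean is already rate-optimal, so trimming or reweighting pairs cannot improve its worst-case order. With symmetric unimodal noise, the nonlinear score gains a polynomial factor. Knowing that the noise is Gaussian gives no further improvement in order.

### 7.1 Future work

Construction 2 uses different variances in the two arms of a cell. Its conclusion need not hold if they are required to be equal. The sharp rates for symmetric noise without unimodality, and for moments of order below two, are also not determined here.

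### 7.2 Limitations

Overlap is fixed and $M$ is known. Algorithm 2 also uses $\epsilon$, $q$ and $d$. For positive radii, sharpness is claimed only in the ranges stated in Theorem 4 and Corollary 1. In particular, we do not study the shrinking-radius region of CausalSmith [2026]. The proofs have not been machine-checked.

# Appendices

## A Auxiliary lemmas

We use the following standard properties of Hellinger distance. The square $H^2$ is subadditive over sums and mixtures. For probability laws, it is subadditive over products, and $\mathrm{TV}\le H$. Also, for a nonnegative density $f_0$,

$$H^2(f+f_0,f'+f_0)\le\min\Big\{H^2(f,f'),\ \int\frac{(f-f')^2}{4f_0}\Big\}.\tag{3}$$

**Lemma 3 (Number of pairs).** Suppose that Assumption 2 holds and that a set $\mathcal K$ of cells has probability at least $1/2$. Let $R_{\mathcal K}$ be the number of pairs formed in these cells. With $c_0=\epsilon^2/192$,

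$$P(R_{\mathcal K}<c_0m)\le\frac4{c_0m}.$$

*Proof.* Adding observations cannot decrease $R_{\mathcal K}$. A $\mathrm{Poisson}(n/2)$ variable is at most $n$ with probability at least $1/2$. It therefore suffices to prove the bound $2/(c_0m)$ for a sample of that Poisson size.

Put $x_k=np_k/2$. Assign the observations of each supported cell uniformly at random to $J_k=\lceil x_k\rceil$ subcells. All arm–subcell counts are independent Poisson variables. A subcell contains both arms with probability at least

$$(1-e^{-\epsilon x_k/J_k})^2\ge\frac{\epsilon^2x_k^2}{4J_k^2}.$$

The number of such subcells within $\mathcal K$ is at most $R_{\mathcal K}$. It is a sum of independent indicators. By Cauchy–Schwarz, its mean is at least

$$\frac{\epsilon^2}4\sum_{k\in\mathcal K}\frac{x_k^2}{J_k}\ge\frac{\epsilon^2}4\cdot\frac{(n/4)^2}{n/2+d}\ge2c_0m .$$

Its variance is at most its mean, so Chebyshev's inequality completes the proof. ∎

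*Proof of Lemma 1.* By scaling, it suffices to prove the bound $\Delta^2/4$ at $M=2B^{3/2}$.

**Step 1. The priors.** Independently assign each of the $d$ cells to group $g$ with probability $w_g/d$. With the remaining probability, give the cell intensity zero. A cell in group $g$ receives intensity $\lambda_g$ and an independent draw of $u_g^\theta$.

These choices define a finite measure $\nu$ for $(X,A,Y)$. Let $P=\nu/|\nu|$ when $|\nu|>0$. Every supported cell has effect $\theta$, so $\tau(P)=\theta$.

Put $\bar\lambda=\sum_gw_g\lambda_g\ge100n$. The total mass $|\nu|$ has mean $\bar\lambda$ and variance at most $\bar\lambda$. Hence $|\nu|\ge50n$ except with probability $0.04$. Markov's inequality gives $\int\Phi(\xi^2/B^2)\,d\nu\le20Bn$ except with probability $0.05$.

When both events hold, convexity gives

$$E_P\Phi(\xi^2/M^2)\le\frac{B^2}{M^2}\,E_P\Phi(\xi^2/B^2)\le\frac{B^3}{M^2}\le1 .$$

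Also $B\le M/2$. Thus $P$ belongs to the required class with probability at least $0.91$.

**Step 2. The Poisson experiment.** Observe a Poisson process with intensity $\nu$, listing each cell's observations in random order. After averaging over the prior, the $d$ lists are independent and identically distributed. A list has density $f_j^\theta/d$ on length $j\ge1$. The probability of an empty list does not depend on $\theta$.

The squared Hellinger distance between the two experiments is therefore at most $\sum_jH^2(f_j^+,f_j^-)\le1/16$. Every test has error probabilities summing to at least $3/4$.

**Step 3. Fixed sample size.** The total number $T$ of observations has mean $\bar\lambda$ and variance at most $2\bar\lambda$. Hence $P(T<n)\le0.03$. Given $\nu$ and $T\ge n$, the first $n$ observations in a uniformly random ordering are independent draws from $P$.

Apply an estimator with maximal risk $r$ to these observations, and use its sign as a test. Each error probability is at most $0.09+0.03+r/\Delta^2$. It follows that $0.24+2r/\Delta^2\ge3/4$, so $r\ge\Delta^2/4$. ∎

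*Proof of Lemma 2.* Let $\ell(y)=e^{-|y|}/2$, and define

$$\gamma_x^\pm=\frac{\sinh(1\pm x)}{\sinh2},\qquad \gamma_x(y)=\min\{\gamma_x^-\sinh(1+y),\ \gamma_x^+\sinh(1-y)\}\,\mathbf 1\{|y|<1\}.$$

We claim that

$$\ell(y-x)=\gamma_x^-\,\ell(y+1)+\gamma_x^+\,\ell(y-1)+\gamma_x(y).\tag{4}$$

This is the classical first-exit decomposition of a Brownian Green function, and it can be checked directly. The identity $\gamma_x^-e^{-1}+\gamma_x^+e=e^x$ proves (4) for $y\ge1$. For $x\le y\le1$, it shows that the left side minus the first two terms is $\gamma_x^+\sinh(1-y)$. This is the smaller entry of the minimum, because the entries agree at $y=x$ and are monotone in opposite directions. Reflection handles $y\le x$.

Let $V$ be exponential with mean $2$. The centered Gaussian mixture with variance $V$ has characteristic function $z\mapsto(1+z^2)^{-1}$, and hence density $\ell$.

Define $\Gamma_x$ as the sum of three parts. With mass $\gamma_x^-$, take $(b,t)=(-1,\sqrt{1+V})$. With mass $\gamma_x^+$, take $(b,t)=(1,\sqrt{1+V})$. On $|b|<1$, take $t=1$ and give $b$ the density $\gamma_x(b)$. Integrating (4) shows that the total mass is one.

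Convolve (4) with the standard normal density $\varphi$. This shows that $\int N(b,t^2)\,d\Gamma_x$ has density $(\ell*\varphi)(\cdot-x)$, which proves property 1.

For $|x|\le1/2$, the functions $\log\gamma_x^\pm$ have Lipschitz constant at most $\coth(1/2)<3$. The same is true of $x\mapsto\log\gamma_x(y)$ for each $|y|<1$. This proves property 2. Property 3 holds because $V$ has moments of every order. ∎

## B Proofs for upper bounds

*Proof of Theorem 1.* Take $M=1$. The loss of either estimator is at most $4$, which gives the cap.

Condition on the design $\mathcal D=(X_i,A_i)_{i\le n}$. The pairing is then fixed, and

$$D_i=\tau_{k(i)}+\zeta_i,$$

where $k(i)$ is the cell of pair $i$ and the $\zeta_i$ are independent and centered. Put

$$\Xi=\sum_{i=1}^nE[\Phi(\xi_i^2)\mid\mathcal D].$$

Assumption 5 gives $E\Xi\le n$.

**The paired mean.** Let $v=\Phi^{-1}(\Lambda)$. Since $\Phi(x)/x$ is nondecreasing, $x\le v+v\Phi(x)/\Lambda$ for every $x\ge0$. No observation is used twice, so

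$$\sum_{i=1}^RE[\zeta_i^2\mid\mathcal D]\le v\,(2R+\Xi/\Lambda).$$

On $\{R\ge c_0m\}$, the unclipped mean has conditional bias at most $\sigma$. Its conditional variance is at most

$$v\Big(\frac2{c_0m}+\frac{\Xi}{\Lambda c_0^2m^2}\Big).$$

Since $n/\Lambda=m$, this bound has expectation at most $Cv/m$. By Lemma 3, the complementary event contributes at most $16/(c_0m)$. This proves the first inequality.

**The score estimator.** Now take $\Phi=\Phi_q$ and $P\in\mathcal U_\sigma(q)$. In Steps 1–3, probabilities and expectations are conditional on $\mathcal D$.

**Step 1. The mean score.** Let $\mathcal K$ contain the cells whose two arm variances sum to at most $2/\epsilon$. The marginal variance is at most one. Overlap and Markov's inequality therefore show that $\mathcal K$ has mass at least $1/2$.

Each $\zeta_i$ is symmetric unimodal, so it has the law of some $\Theta_iU_i$. If $k(i)\in\mathcal K$, then $E\Theta_i^2\le6/\epsilon$. Hence $P(\Theta_i\le K-2)\ge1/2$.

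Fix $0\le x\le2$. The function $\psi_0$ is odd and is nonnegative on $[0,\infty)$. For $\Theta_i>0$, it follows that

$$E[\psi_0(x+\Theta_iU_i)\mid\Theta_i]=\frac1{2\Theta_i}\int_{|x-\Theta_i|}^{x+\Theta_i}\psi_0\ge0 .$$

The conditional mean equals $x$ whenever $0\le\Theta_i\le K-2$.

Put $h_i=P(|\zeta_i|\le2K+2)$ and $h=\sum_ih_i$. The function $\psi_1$ is nondecreasing, has slope one on $[-2K-4,2K+4]$, and satisfies $E\psi_1(\zeta_i)=0$. Thus $E\psi_1(x+\zeta_i)\ge xh_i$. Adding the three terms gives

$$E\psi(x+\zeta_i)\ge x\Big(\tfrac12\mathbf 1\{k(i)\in\mathcal K\}+\kappa h_i+\kappa^3\Big).$$

Define

$$G=R_{\mathcal K}/2+\kappa h+\kappa^3R,\qquad \bar S(\theta)=ES(\theta).$$

For $\theta\in[-1,1]$, we have $|\theta-\tau_{k(i)}|\le2$. Symmetry and Assumption 4 now give

$$\begin{aligned}\bar S(\theta)&\ge G\,(\theta-\tau-\sigma)&&\text{if }\theta\ge\tau+\sigma,\\ \bar S(\theta)&\le-G\,(\tau-\sigma-\theta)&&\text{if }\theta\le\tau-\sigma.\end{aligned}\tag{5}$$

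**Step 2. Uniform fluctuations.** For $|\theta|\le1$, both $\psi_0(\theta-D_i)$ and its derivative are bounded and vanish unless $|\zeta_i|\le2K+2$. The function $\psi_1$ and its derivative are bounded. Independence shows that $\operatorname{Var}S(\theta)$ and $\operatorname{Var}S'(\theta)$ are at most

$$C\Big(h+\kappa^2R+\kappa^6\sum_iE\zeta_i^2\Big).$$

Here we may use right derivatives at the finitely many corners of $\psi$.

We have $\zeta_i^2\le\kappa^{-4}+\kappa^{2q-4}|\zeta_i|^q$ and $\sum_iE|\zeta_i|^q\le2^{q-1}\Xi$. Also $h+\kappa^2R\le G/\kappa$. The variances are therefore at most $C(G/\kappa+\kappa^{2q+2}\Xi)$.

Let $Z=\sup_{|\theta|\le1}|S(\theta)-\bar S(\theta)|$. Since $\psi$ is Lipschitz,

$$Z\le|S(0)-\bar S(0)|+\int_{-1}^1|S'(\theta)-ES'(\theta)|\,d\theta .$$

Cauchy–Schwarz yields

$$EZ^2\le C\,(G/\kappa+\kappa^{2q+2}\Xi).\tag{6}$$

**Step 3. Inverting the score.** Suppose that $\widehat\tau_2>\tau+\sigma$. Then $\widehat\tau_2>-1$, so $S(\widehat\tau_2)\le0$. Suppose instead that $\widehat\tau_2<\tau-\sigma$. Then $\widehat\tau_2<1$, so continuity gives $S(\widehat\tau_2)\ge0$. Whenever $G>0$, (5) therefore implies

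$$|\widehat\tau_2-\tau|\le\sigma+Z/G .$$

On $\{R_{\mathcal K}\ge c_0m\}$, we have $G\ge c_0m/2$. By (6), the conditional risk is then at most

$$2\sigma^2+C\Big(\frac1{\kappa m}+\frac{\kappa^{2q+2}\Xi}{m^2}\Big).$$

**Step 4. Averaging over the design.** The choice of $\kappa$ gives $\kappa^{2q+2}n/m^2=1/(\kappa m)$. By Lemma 3, the complementary event contributes at most $C/m$. The risk is thus at most $2\sigma^2+C/(\kappa m)$, as claimed. ∎

## C Proofs for lower bounds

The classes increase with $\sigma$, so we take $\sigma=0$.

First suppose that $d<10^6n$. Both claimed rates then have order $1/n$. At $M=1$, use one cell with propensity $1/2$, control mean zero and treated mean $\pm c/\sqrt n$. For Theorem 2, take outcomes in $\{-1/2,1/2\}$. For Theorem 3, take Gaussian noise with $E|\xi|^q=1$. For small $c$, the two sample laws have Hellinger distance at most $1/4$. The two-point testing bound gives risk of order at least $1/n$.

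From now on, $d\ge10^6n$. Thus $\Lambda=d/n$ and $m=n^2/d$.

*Proof of Theorem 2.* We verify the conditions of Lemma 1 for Construction 1.

**Step 1. Size and cell laws.** We have $2\le L\le2\sqrt\Lambda$ and $\omega\le2\cdot10^4m$. Hence

$$w_1+w_2\le2e\omega L^2\le5\cdot10^5n\le d/2 .$$

Also $w_0\lambda_0=100n$, so the size condition holds.

The bounds $|\chi_{\alpha s}|\le1/\rho$, $|\eta_g|\le2$, $|\eta_g'|\le2$ and $\Delta\le\rho/4$ put every tilt factor in $[1/2,3/2]$. Each $u_{g,s}^\theta$ is therefore a probability law, with propensity $\epsilon$ or $1-\epsilon$.

In every group, $(1-\beta_g)\eta_g+\beta_g\eta_g'L=1$. The mean in arm $\alpha$ is thus $\theta\chi_{\alpha s}$. It has absolute value at most $1/4$, and the effect is $\theta$.

**Step 2. The moment condition.** Take $B\ge4$. If $|y|=1$, then $\Phi(\xi^2/B^2)\le1$. If $|y|=L$, then $|\xi|\le2L$, so $\Phi(\xi^2/B^2)\le\Phi(L^2/4)=\Lambda$.

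The total intensity is at most $100n+w_1+w_2$. The intensity of outcomes with $|y|=L$ is

$$w_1/L^2+w_2/2\le2e\omega .$$

Since $\omega\Lambda\le2\cdot10^4n$, the moment condition holds for a sufficiently large absolute constant $B$.

**Step 3. Single observations.** Write $u_{g,s}^\theta=\bar u_{g,s}+\theta h_{g,s}$, where neither $\bar u_{g,s}$ nor $h_{g,s}$ depends on $\theta$. The identity

$$(1+\rho s\alpha)\chi_{\alpha s}=\tfrac12s(\rho-1/\rho)$$

gives $\mathbb E\,h_{g,s}=0$. Hence $f_1^+=f_1^-$.

**Step 4. Two observations.** The choice of weights gives

$$f_j^\theta=\frac\omega{j!}\sum_{g=0}^2\lambda_g^{j-2}\,\mathbb E\big[(u_{g,s}^\theta)^{\otimes j}\big].$$

Suppress the index $s$. The parameter table gives $\|h_g\|_\infty\le C$ and

$$\|\bar u_1-\bar u_0\|_\infty+\|h_0+h_1\|_\infty+\|h_2\|_\infty\le C/L .$$

Terms quadratic in $\theta$ cancel between the hypotheses, so

$$f_2^+-f_2^-=\omega\Delta\,\mathbb E\sum_g(\bar u_g\otimes h_g+h_g\otimes\bar u_g).$$

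Moreover,

$$\sum_g\bar u_g\otimes h_g=\bar u_0\otimes(h_0+h_1)+(\bar u_1-\bar u_0)\otimes h_1+\bar u_2\otimes h_2 .$$

Each term on the right is $O(1/L)$. Therefore $\|f_2^+-f_2^-\|_\infty\le C\omega\Delta/L$.

**Step 5. Larger cells.** All point masses are at most one. Telescoping the tensor product gives

$$\|(u_g^+)^{\otimes j}-(u_g^-)^{\otimes j}\|_\infty\le2j\Delta\|h_g\|_\infty .$$

For $j\ge3$, both $\lambda_0^{j-2}$ and $\lambda_1^{j-2}$ are at most $C/L$, with $C$ independent of $j$. For group 2, we use $\|h_2\|_\infty\le C/L$. Together with Step 4, this proves

$$\|f_j^+-f_j^-\|_\infty\le\frac{Cj\,\omega\Delta}{j!\,L},\qquad j\ge2.$$

Every point mass of $u_2^\theta$ is at least $\epsilon/8$. Hence $f_j^\pm\ge\omega(\epsilon/8)^j/j!$ at all $8^j$ points. By (3),

$$\sum_{j\ge1}H^2(f_j^+,f_j^-)\le\frac{C\omega\Delta^2}{L^2}\sum_{j\ge2}\frac{j^2(64/\epsilon)^j}{j!}\le\frac{Cm\Delta^2}{\Phi^{-1}(\Lambda)}.$$

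Choose $\Delta^2=c\min\{1,\Phi^{-1}(\Lambda)/m\}$ with $c$ small enough. Lemma 1 completes the proof. ∎

*Proof of Theorem 3.* We verify the same conditions for Construction 2.

**Step 1. Admissibility.** Since $w_1W^q=n$, we have $w_1\le n\le d/2$. The size condition follows.

The two arm probabilities in group 0 sum to one. By property 2 of Lemma 2, their log ratio is at most $3\Delta$ in absolute value. Thus $|\pi_\alpha^\theta-1/2|\le\Delta$, which gives overlap. All arm means lie in $[-2,2]$, and all effects equal $\theta$.

By property 3,

$$\sum_gw_g\lambda_g\,\mathbb E\,E_{u_g^\theta}|\xi|^q\le C(100n+w_1W^q)\le Cn .$$

The moment condition therefore holds for some $B\ge2$ depending only on $q$.

**Step 2. Decomposing the distance.** Write $f_j^\theta=F_j^\theta+G_j^\theta$ for the contributions of groups 0 and 1. On arm $\alpha$, the density $F_1^\theta$ is a constant multiple of the density of

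$$\int N(b+\alpha\theta/2,t^2)\,d\Gamma_{-\alpha\theta/2}.$$

Property 1 of Lemma 2 gives $F_1^+=F_1^-$.

Apply the triangle inequality through $F_j^-+G_j^+$, followed by (3). This gives

$$\sum_jH^2(f_j^+,f_j^-)\le2\sum_{j\ge1}H^2(G_j^+,G_j^-)+\int\frac{(F_2^+-F_2^-)^2}{2G_2^+}+2\sum_{j\ge3}H^2(F_j^+,F_j^-).\tag{7}$$

We bound each term by $Cm\Delta^2W^{-1/2}$.

**Step 3. The noisy group.** In group 1, only the arm with standard deviation $Wt\ge W$ changes, and its mean changes by $2\Delta$. Thus $H^2(u_1^+,u_1^-)\le\Delta^2/W^2$ for every $(b,t,s)$. Subadditivity gives

$$\sum_jH^2(G_j^+,G_j^-)\le w_1\sum_{j\ge1}\frac{e^{-1}j}{j!}\cdot\frac{\Delta^2}{W^2}=m\Delta^2W^{-1/2}.$$

**Step 4. Light cells with three or more observations.** Fix $(b,t)$ and change variables to $z=(y-b)/t$. Hellinger distances are invariant under this change. Uniformly for $|x|\le1$,

$$ce^{-5z^2/8}\le\varphi(z-x),\qquad \varphi(z-x)+|\varphi'(z-x)|\le Ce^{-3z^2/8}.$$

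The light-cell density is $u_0^\theta(\alpha,z)=\pi_\alpha^\theta\,\varphi(z-\alpha\theta/(2t))$. Consequently,

$$ce^{-5z^2/8}\le u_0^\pm\le Ce^{-3z^2/8},\qquad |u_0^+-u_0^-|\le C\Delta e^{-3z^2/8}.\tag{8}$$

Since $\int e^{-z^2/8}dz<\infty$, inequality (3) gives $H^2(u_0^+,u_0^-)\le C\Delta^2$. Therefore

$$\sum_{j\ge3}H^2(F_j^+,F_j^-)\le Cw_0\Delta^2\sum_{j\ge3}\frac{\lambda_0^j}{(j-1)!}\le\frac{Cm\Delta^2}{\Lambda}\le Cm\Delta^2W^{-1/2}.$$

**Step 5. Light cells with two observations.** Both groups draw $(b,t)$ from $\Gamma$. By Cauchy–Schwarz, the middle term of (7) is at most the average of the same integral computed conditionally on $(b,t)$. That integral is also invariant under the change of variables.

By (8), the conditional version of $|F_2^+-F_2^-|$ is at most

$$Cm\Delta\,e^{-3(z^2+z'^2)/8}.$$

To bound the denominator at arms $(\alpha,\alpha')$, retain only the cells with $s=\alpha$. The first observation then has density $\varphi(z)$. The second has density $\varphi(z')$ or

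$$W^{-1}\varphi\big((z'-x)/W\big)\ge W^{-1}\varphi(z'-x)$$

for some $|x|\le1$. For every pair of arms, the conditional version of $G_2^+$ is therefore at least

$$c\,w_1W^{-1}e^{-5(z^2+z'^2)/8}.$$

The middle term of (7) is thus at most $Cm^2\Delta^2W/w_1=Cm\Delta^2W^{-1/2}$.

Choose $\Delta^2=c\min\{1,W^{1/2}/m\}$ with $c$ small enough. Since $W^{1/2}=\Lambda^{1/(2q+3)}$, Lemma 1 proves the theorem. ∎

## D Proofs of the main results

*Proof of Theorem 4.* The first statement follows from Theorems 1 and 2. The second follows from Theorems 1 and 3 and the inclusion $\mathcal G_\sigma(q)\subset\mathcal U_\sigma(q)$. If $\sigma^2$ is at most the displayed minimum, its presence in Theorem 1 changes only the constant. ∎

*Proof of Corollary 1.* We use Theorem 3 and Algorithm 4 of CausalSmith [2026]. For $M\ge1$, they give a family of laws satisfying Assumptions 1–4, with outcomes in $\{-M/2,M/2\}$, over which every estimator has maximal risk at least

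$$c_\epsilon M^2\sigma^2\min\Big\{1,\ \frac{d^2}{n^2\log^2(en)}\Big\}.$$

These laws have $|\xi|\le M$, so they belong to $\mathcal M_\sigma(\Phi)$ for every $\Phi$. Scaling extends the bound to all $M>0$.

When $d\ge n\log(en)$, this lower bound is $c_\epsilon M^2\sigma^2$. Averaging it with the bound of Theorem 2 gives the claimed lower bound. Theorem 1 gives the upper bound. ∎
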